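# The box behind a T-system: sharp convergence theory on the real line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A T-system on the real line is an orthonormal basis of $L_2(\mathbb R)$ whose differentiation matrix is skew-Hermitian, tridiagonal and irreducible. We prove that, at bounded frequencies, truncating any T-system to $N$ terms acts asymptotically as truncating the line to a box $[-L_N,L_N]$. The length $L_N$ is minus the logarithm of a single Krylov residual.

If the Fourier transform of the first basis function is smooth and zero-free, with logarithmic derivatives of polynomial growth, this gives exact rates: the expansion error of a smooth function with an algebraic tail is asymptotically equal to its norm outside the box. We also characterise all T-systems whose rapidly convergent expansions are precisely the Schwartz functions.

For the free Schrödinger equation and an arbitrary T-system, we determine the limiting Galerkin error at times proportional to $L_N$ and prove, in a time-averaged sense, that the numerical solution is reflected by the walls of the box. The error formula extends to Schwartz potentials under the above condition on the first basis function.

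## 1 Introduction

### 1.1 Spectral methods on the real line

A dispersive equation on $\mathbb R$ can be made finite by cutting the line down to a large interval, or by expanding the solution in an orthonormal basis and keeping $N$ terms. The second approach appears to avoid artificial boundaries. It is particularly attractive when the basis $\Phi=\{\varphi_n\}_{n\in\mathbb Z_+}$ obeys

$$\varphi_n'=-b_{n-1}\varphi_{n-1}+\mathrm ic_n\varphi_n+b_n\varphi_{n+1},\qquad b_{-1}=0,\quad b_n>0,\quad c_n\in\mathbb R,\tag{1.1}$$

since the linear algebra is then cheap and the method is stable. Following Iserles & Webb (2026), we call a complete orthonormal system in $L_2(\mathbb R)$ satisfying (1.1) a *T-system*, and $\varphi_0$ its *seed*. The first $N$ functions span the differential Krylov space

$$\mathcal K_N=\operatorname{span}\{\varphi_0,\varphi_0',\ldots,\varphi_0^{(N-1)}\},$$

and we denote the orthogonal projector onto this space by $P_N$.

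The construction of T-systems is well understood (Iserles & Webb 2019, 2026), but their accuracy is not. Iserles & Webb (2026) note the absence of a general theory of their speed of convergence, and suggest that Krylov subspace approximation might supply one. This paper develops such a theory.

### 1.2 The length of a T-system

The theory rests on one number. Solve the equation $u-u'=\varphi_0$ by the minimal residual method, and set

$$\mathrm e^{-L_N}=\min_{u\in\mathcal K_{N-1}}\|\varphi_0-(u-u')\|.\tag{1.2}$$

Here and below $\|\cdot\|$ is the $L_2(\mathbb R)$ norm. Let

$$\operatorname{tail}(f,X)=\Big(\int_{|x|>X}|f(x)|^2\,\mathrm dx\Big)^{1/2}.$$

Our central result is the two-sided estimate

$$\operatorname{tail}\big(f,(1+\varepsilon)L_N\big)-\eta_N\;\le\;\|f-P_Nf\|\;\le\;\operatorname{tail}\big(f,(1-\varepsilon)L_N\big)+\eta_N,\tag{1.3}$$

where $\varepsilon\in(0,1)$ is arbitrary. We prove it in two forms.

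- **For every T-system**, (1.3) holds with $\eta_N\to0$, uniformly over all $f$ whose Fourier transforms are dominated by a fixed $L_2$ function (Theorem 6). This covers all translates and all free Schrödinger evolutions of a given function.
- **For temperate seeds**, the remainder $\eta_N$ is smaller than any power of $1/L_N$ whenever all derivatives of $f$ lie in $L_2$ (Theorem 9). A seed is temperate if $\hat\varphi_0$ is smooth and zero-free, with logarithmic derivatives of polynomial growth.

The same methods answer three further questions.

- **Spectral accuracy.** A T-system identifies Schwartz functions with rapidly decaying sequences if and only if its seed is temperate, $b_n$ and $c_n$ grow at most polynomially, and $L_N$ grows at least like a positive power of $N$ (Theorem 10).
- **Exponential rates.** In any T-system, convergence at the rate $\mathrm e^{-aL_N}$ forces $\hat f/\hat\varphi_0$ to be analytic in a strip of half-width $a$. A converse holds under growth conditions (Theorem 11). In particular, no T-system converges geometrically for more than countably many of the solitons $\operatorname{sech}ax$.
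- **Long times.** For the free Schrödinger equation and any T-system, the Galerkin method loses exactly the part of the wave that has had time to reach $\pm L_N$. The same holds for Schwartz potentials if the seed is temperate (Theorem 12). In the free case the lost part is reflected, as it would be by Dirichlet walls, with convergence in a time-averaged sense (Theorem 13).

Earlier results of this kind concern particular bases. For Hermite functions, Hille (1939) found the strip of convergence, Simon (1971) treated the Schwartz space and Boyd (1984) studied the asymptotics of coefficients. Hu & Yu (2024) bound the Hermite error from above by tails in space and in frequency. Iserles, Luong & Webb (2023) compare several explicit bases on wave packets.

After a Fourier transform, our problem becomes one of weighted polynomial approximation, surveyed by Lubinsky (2007). The Jackson and Bernstein theorems there give orders of approximation for weights $\mathrm e^{-Q}$ under monotonicity and regular growth assumptions on $Q$. Xie & de Jeu (2014) study rapid approximation for $Q=|\xi|^\alpha$. We assume no monotonicity, convexity or symmetry, and (1.3) bounds the error of individual functions from both sides with constant one. A local counterpart of the box is the sine-kernel limit of Eichinger, Lukić & Simanek (2021), whose scale was computed for regular recurrence coefficients by Świderski & Trojan (2019). That limit concerns shrinking frequency windows and does not by itself control the error of an expansion.

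In Section 2 we assemble the tools. Section 3 establishes the box for arbitrary T-systems, and Section 4 is devoted to rates of convergence and examples. In Section 5 we turn to the Schrödinger equation.

## 2 On Christoffel–Darboux kernels

### 2.1 T-systems *via* the Fourier transform

Let $\hat f(\xi)=(2\pi)^{-1/2}\int f(x)\mathrm e^{-\mathrm ix\xi}\,\mathrm dx$, and set $g=\hat\varphi_0$ and $w=|g|^2$. Transforming (1.1) gives

$$\hat\varphi_n=\mathrm i^np_ng,\qquad \xi p_n=b_{n-1}p_{n-1}+c_np_n+b_np_{n+1},\qquad p_0=1.$$

The $p_n$ are thus the orthonormal polynomials of the probability density $w$ (Iserles & Webb 2019), and completeness forces $w>0$ almost everywhere. The Fourier transform maps $\mathcal K_N$ onto $g\mathbb P_N$, where $\mathbb P_N$ consists of the polynomials of degree less than $N$. We write $\|F\|_w=\|gF\|$.

Throughout, $z=\xi+\mathrm iy$ and $\langle z\rangle=(1+|z|^2)^{1/2}$. Positive constants $C$ and $c$ are independent of $N$, and we often suppress the index $N$. We fix a smooth cut-off $0\le\chi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$, and let $\chi_R=\chi(\cdot/R)$.

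**Definition 1.** Let $K_N(z,\zeta)=\sum_{n<N}p_n(z)\overline{p_n(\zeta)}$ and

$$\kappa_N(z)=K_N(z,z)^{1/2}=\max\{|p(z)|:\ p\in\mathbb P_N,\ \|p\|_w=1\}.$$

The *length* of the T-system is $L_N=\log\kappa_N(\mathrm i)$.

This agrees with (1.2), because the Fourier transforms of the residuals there are the functions $gp$ with $p\in\mathbb P_N$ and $p(-\mathrm i)=1$. Note that $\kappa\ge1$. Since the $p_n$ have real zeros, $\kappa$ is even in $y$ and nondecreasing in $|y|$.

The length can be computed from the differentiation matrix in $O(N)$ operations. It also has a simple lower bound. The Christoffel–Darboux formula at $z=\zeta=\mathrm i$ gives

$$\kappa_N(\mathrm i)^2\le\tfrac12b_{N-1}\big[\kappa_{N+1}(\mathrm i)^2-\kappa_{N-1}(\mathrm i)^2\big].$$

Hence $\kappa_{N+1}(\mathrm i)^2\ge(1+2/b_{N-1})\kappa_{N-1}(\mathrm i)^2$, and

$$L_N\ge\frac14\sum_{n=1}^{N-2}\log\Big(1+\frac2{b_n}\Big).\tag{2.1}$$

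### 2.2 Growth in the complex plane

We use a standard construction of de Branges (1968). Set

$$E(z)=\sqrt\pi\,\mathrm e^{-L}(z+\mathrm i)K(z,\mathrm i),\qquad E^*(z)=\overline{E(\bar z)},\qquad \mathrm d\sigma=\frac{\mathrm d\xi}{\pi(1+\xi^2)}.$$

**Lemma 2.** *The polynomials $E$ and $E^*$ span the same space as $p_{N-1}$ and $p_N$. All $N$ zeros of $E$ lie in the open lower half-plane, and*

$$4\pi y\,\kappa(z)^2\le|E(z)|^2\le\pi|z+\mathrm i|^2\kappa(z)^2,\qquad y\ge0.\tag{2.2}$$

*Write $E=|E|\mathrm e^{-\mathrm i\theta}$ on $\mathbb R$, with $\theta$ continuous. Then*

$$\theta'=\frac{\pi\kappa^2}{|E|^2},\qquad\int|E|^2w\,\mathrm d\sigma=1,\qquad\|p/E\|=\|p\|_w\quad(p\in\mathbb P_N).\tag{2.3}$$

*Proof.* By the Christoffel–Darboux formula, $E$ and $E^*$ are linear combinations of $p_{N-1}$ and $p_N$. The same formula then shows that

$$E(z)\overline{E(\zeta)}-E^*(z)\overline{E^*(\zeta)}=2\pi\mathrm i(\bar\zeta-z)K(z,\zeta)\tag{2.4}$$

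up to a constant factor, and $z=\zeta=\mathrm i$ shows that the factor is one. In particular, $E$ and $E^*$ are linearly independent.

Taking $\zeta=z$ gives $|E(z)|^2-|E(\bar z)|^2=4\pi y\kappa(z)^2$. This proves the first inequality in (2.2) and, on letting $y\to0$, the formula for $\theta'$. There is no real zero $\xi$, since (2.4) would then give $K(\xi,\cdot)\equiv0$. The second inequality in (2.2) is Cauchy–Schwarz, and the middle identity in (2.3) says that $\|K(\cdot,\mathrm i)\|_w=\mathrm e^L$.

Finally, let $p\in\mathbb P_N$ and $\operatorname{Im}\zeta>0$. By (2.4) and Cauchy's theorem,

$$\int\frac{p(\xi)\overline{K(\xi,\zeta)}}{|E(\xi)|^2}\,\mathrm d\xi=\frac{E(\zeta)}{2\pi\mathrm i}\int\frac{p(\xi)\,\mathrm d\xi}{E(\xi)(\xi-\zeta)}-\frac{E^*(\zeta)}{2\pi\mathrm i}\int\frac{p(\xi)\,\mathrm d\xi}{E^*(\xi)(\xi-\zeta)}=p(\zeta).$$

The two norms on $\mathbb P_N$ have the same reproducing kernel, so they coincide. $\square$

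For Freud-type weights, asymptotics of the following kind go back to Rakhmanov (1984).

**Lemma 3.** *For every T-system, $L_N\to\infty$. Moreover, $L^{-1}\log|E(z)|\to y$ locally uniformly in $y>0$, and $L^{-1}\log\kappa(z)\to|y|$ locally uniformly in $\mathbb C$. For each $s\in(0,1)$, on each compact set and for all large $N$,*

$$\kappa(z)\ge L^{-1}\mathrm e^{sL|y|}.\tag{2.5}$$

*Proof.* Let $\Pi_z(t)=y/(\pi|t-z|^2)$ be the Poisson kernel. In the upper half-plane $\log|E|$ is the Poisson integral of its boundary values, so

$$\log|E(z)|\le\int\log^+|E(t)|\,\Pi_z(t)\,\mathrm dt.\tag{2.6}$$

Set $\mathrm d\nu=\log^+|E|\,\mathrm d\sigma$. Since $\log|E(\mathrm i)|=L+O(1)$ and $\|1/E\|=1$, we have $\nu(\mathbb R)=L+O(1)$. Both $|E(\xi)|$ and $\kappa(\xi)$ are at most $|E(\xi+\mathrm i)|$. By (2.6), they are therefore bounded by $\mathrm e^{C_T(L+1)}$ on $[-T,T]$.

If the increasing sequence $L_N$ were bounded, then $\sum_n\int_0^1|\hat\varphi_n|^2$ would be finite. This sum is the trace of a projector of infinite rank, hence $L_N\to\infty$.

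Next, split $[-T,T]$ according to whether $w\ge\delta$ or $w<\delta$. On the first part use $\log^+|E|\le|E|^2w/\delta$ and (2.3). This gives

$$\nu([-T,T])\le\delta^{-1}+C_T(L+1)\,\sigma(\{w<\delta\}).$$

As $w>0$ almost everywhere, $\nu([-T,T])=o(L)$ for each fixed $T$. In other words, the mass of $\nu$ escapes to infinity. For $\langle z\rangle\le T/2$, the distant mass contributes

$$U_T(z):=\int_{|t|>T}\log^+|E|\,\Pi_z\,\mathrm dt=y\big[1+O(\langle z\rangle/T)\big]\,\nu(\{|t|>T\}).\tag{2.7}$$

For a lower bound, note that $|E(t+\mathrm i/L)|$ is at least $|E(t)|$ and, by (2.2), at least $L^{-1/2}\kappa(t)$. Since $\kappa\ge1$, the Poisson formula yields, once $L\ge1$,

$$\log|E(z+\mathrm i/L)|\ge\int_{|t|\le T}\log\kappa\;\Pi_z\,\mathrm dt+U_T(z)-\tfrac12\log L.\tag{2.8}$$

The integral here is nonnegative. Taking first $T$ and then $N$ large in (2.6)–(2.8) proves the assertion about $E$. Together with (2.2), it also proves (2.5) for $|y|>1/L$. For smaller $|y|$, (2.5) follows from $\kappa\ge1$. The upper bound on $\kappa$ follows from (2.2) and monotonicity in $|y|$. $\square$

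### 2.3 Approximation *via* the Cauchy kernel

The next lemma combines Mergelyan's approximation of the Cauchy kernel (see Lubinsky 2007, Section 2) with almost analytic extensions (Dyn'kin 1993).

**Lemma 4.** *Let $F\in C^1(\mathbb C)$ and its gradient decay faster than any power of $|z|$, and set*

$$\mathcal E(F)=\iint\frac{\langle z\rangle\,|\bar\partial F(z)|}{|y|\,\kappa(z)}\,\mathrm d\xi\,\mathrm dy.$$

*There exists $p\in\mathbb P_N$ such that $\|\langle\xi\rangle(F-p)\|_w\le\mathcal E(F)$. Moreover,*

$$|F(t)|\le\kappa(t)\big[\|F\|_w+2\mathcal E(F)\big],\qquad t\in\mathbb R.\tag{2.9}$$

*Proof.* Define $p\in\mathbb P_N$ by

$$p(t)=\frac1\pi\iint\bar\partial F(z)\,\frac{1-K(t,z)/K(z,z)}{t-z}\,\mathrm d\xi\,\mathrm dy.$$

By the Cauchy–Pompeiu formula,

$$F(t)-p(t)=\frac1\pi\iint\frac{\bar\partial F(z)\,K(t,z)}{(t-z)\,\kappa(z)^2}\,\mathrm d\xi\,\mathrm dy.$$

The first assertion follows from $\|K(\cdot,z)\|_w=\kappa(z)$ and $\langle t\rangle/|t-z|\le2\langle z\rangle/|y|$. The second follows from $|K(t,z)|\le\kappa(t)\kappa(z)$ and $|p(t)|\le\kappa(t)\|p\|_w$. $\square$

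Thus the function with Fourier transform $gF$ lies within $\mathcal E(F)$ of $\mathcal K_N$ in the norm of $H^1$.

Given $m\in C_c^\infty(\mathbb R)$ and $j\ge1$, let $\tilde m(z)=\chi(2y)\sum_{l\le j}m^{(l)}(\xi)(\mathrm iy)^l/l!$. Then

$$|\bar\partial\tilde m(z)|\le C_j|y|^j\max_{l\le j+1}|m^{(l)}(\xi)|.\tag{2.10}$$

Fix $m$ and $s<1$, and let $A$ be an entire function, which may depend on $N$. Apply (2.5) with a larger value of $s$, and use $\int_0^1y^{j-1}\mathrm e^{-cLy}\,\mathrm dy=O(L^{-j})$. For any $M$, a sufficiently large $j$ then gives

$$|A(z)|\le L^C\mathrm e^{sL|y|}\ \text{ on }\operatorname{supp}m\times[-1,1]\quad\Longrightarrow\quad\mathcal E(A\tilde m)=O(L^{-M}).\tag{2.11}$$

Our last tool is in the spirit of Rakhmanov's theorem for varying measures (López Lagomasino 1989). The use of Fejér-type trial functions is familiar from Máté, Nevai & Totik (1991).

**Lemma 5.** *For every T-system, $|E|^2w\to1$ and $\theta'/L\to1$ in $L_1(\sigma)$. Furthermore, $L_{N+1}/L_N\to1$ and $L_N=o(N)$.*

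*Proof.* Let $X=|E|^2w$, $Y=\theta'/L$ and $Z=\sqrt{XY}=(\pi w\kappa^2/L)^{1/2}$. We know that $\int X\,\mathrm d\sigma=1$. The bounded harmonic function $\partial_y\log|E|$ has boundary values $\theta'$, so Lemma 3 gives

$$\int Y\,\mathrm d\sigma=L^{-1}\partial_y\log|E|(\mathrm i)\to1.$$

Fix $R$ and $s\in(0,1)$. For $|t|\le R$, apply (2.9) and (2.11) to

$$F(z)=\tilde\chi_R(z)\,\frac{\sin sL(z-t)}{sL(z-t)}.$$

The outcome is

$$1\le\kappa(t)\Big[\Big(\frac{\pi w_N(t)}{sL}\Big)^{1/2}+O(L^{-1})\Big],$$

where $w_N$ is a Fejér mean of $w$ and tends to $w$ in $L_1(\mathbb R)$. Since $R$ and $s$ are arbitrary, $(1-Z)^+\to0$ in $L_1(\sigma)$.

But $Z\le(X+Y)/2$, so $\int Z\,\mathrm d\sigma\to1$. Consequently $Z\to1$ in $L_1(\sigma)$ and $\sqrt X-\sqrt Y\to0$ in $L_2(\sigma)$. By Cauchy–Schwarz, $X-Z$ and $Y-Z$ tend to zero in $L_1(\sigma)$.

Finally, $p_N=\alpha E+\bar\alpha E^*$ for some constant $\alpha$, so its zeros are the points where $\theta$ takes a prescribed value modulo $\pi$. A fixed interval $I$ therefore contains $(1+o(1))|I|L_N/\pi$ of them. As $I$ is arbitrary, $L_N=o(N)$. Interlacing of zeros gives $L_{N+1}/L_N\to1$. $\square$

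Let $\omega=g/|g|$. We record two immediate consequences:

$$g|E|\to\omega\ \text{ in }L_{2,\rm loc},\qquad\theta(\cdot+v/L)-\theta\to v\ \text{ in }L_{1,\rm loc}\quad(v\in\mathbb R).\tag{2.12}$$

## 3 The box of an arbitrary T-system

**Theorem 6.** *Let $\Phi$ be any T-system, $G\in L_2(\mathbb R)$ and $\varepsilon\in(0,1)$. There is a sequence $\eta_N\to0$ such that every $f$ with $|\hat f|\le G$ satisfies (1.3), as well as*

$$\big\|P_Nf-\mathbf 1_{[-L_N,L_N]}f\big\|\le2\,\|f\|_{L_2(\{||x|-L_N|<\varepsilon L_N\})}+\eta_N.\tag{3.1}$$

*Proof.* Choose smooth functions $0\le\psi_\pm\le1$ as follows. The function $\psi_-$ equals one for $|x|\le1-\varepsilon$ and is supported in $(-1,1)$. The function $\psi_+$ equals one for $|x|\le1+\varepsilon/2$ and vanishes for $|x|\ge1+\varepsilon$. Set

$$f_{\rm in}=\psi_-(x/L)f,\qquad f_{\rm out}=[1-\psi_+(x/L)]f.$$

We claim that, uniformly in $f$,

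$$\|f_{\rm in}-P_Nf_{\rm in}\|\to0,\qquad\|P_Nf_{\rm out}\|\to0.\tag{3.2}$$

This implies (3.1) and the upper bound in (1.3) at once. The lower bound follows from

$$\|f_{\rm out}\|^2\le\langle f,f_{\rm out}\rangle=\langle f-P_Nf,f_{\rm out}\rangle+o(1).$$

Discarding the frequencies at which $G$ or $|\xi|$ is large changes $f$ by a uniformly small amount. In proving (3.2) we may therefore assume that $G$ is bounded and supported in the interior of a compact interval $I$. Then $\hat f_{\rm in}$ and $\hat f_{\rm out}$ are uniformly bounded, and their $L_2$ norms outside $I$ are $o(1)$. Fix $\delta>0$.

*Inside the box.* Since $g\ne0$ almost everywhere, there is $m\in C_c^\infty(I)$ with $\|gm-1\|_{L_2(I)}<\delta$. Hence

$$\|\hat f_{\rm in}-gm\hat f_{\rm in}\|\le C\delta+o(1).$$

The function $\hat f_{\rm in}$ is entire and bounded by $CL^{1/2}\mathrm e^{sL|y|}$ for some $s<1$. By (2.11) and Lemma 4, $gm\hat f_{\rm in}$ lies within $o(1)$ of $g\mathbb P_N$. This proves the first half of (3.2).

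*Outside the box.* Let $p\in\mathbb P_N$ with $\|p\|_w=\|p/E\|=1$. This time choose $m\in C_c^\infty(I)$ with $\|m-\bar\omega\|_{L_2(I)}<\delta$. By (2.12),

$$\langle gp,\hat f_{\rm out}\rangle=\langle p/|E|,\,m\hat f_{\rm out}\rangle+O(\delta)+o(1).$$

Write $f_{\rm out}=f_++f_-$, with $f_\pm$ supported in $\pm x>0$. By M. Riesz's theorem on the Hilbert transform, $\hat f_\pm$ are uniformly bounded in $L_4$. We have

$$\langle p/|E|,\,m\hat f_+\rangle=\langle p/E,\,\mathrm e^{\mathrm iL\xi}B\hat f_+\rangle,\qquad B=\mathrm e^{\mathrm i(\theta-L\xi)}m.$$

Lemma 5 shows that $\|B'\|_{L_1}=o(L)$. Let $\rho$ be a Schwartz function of integral one, band-limited to $[-\varepsilon/2,\varepsilon/2]$, and let $B_1$ be the convolution of $B$ with $L\rho(L\,\cdot)$. Then $B-B_1$ is uniformly bounded and

$$\|B-B_1\|_{L_1}\le CL^{-1}\|B'\|_{L_1}\to0.$$

Thus $B-B_1\to0$ in $L_4$, and replacing $B$ by $B_1$ costs $o(1)$.

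Now $\hat f_+$ is a superposition of exponentials $\mathrm e^{-\mathrm ix\xi}$ with $x\ge(1+\varepsilon/2)L$. Therefore $\mathrm e^{\mathrm iL\xi}B_1\hat f_+$ is such a superposition with $x\ge0$, and belongs to the Hardy space of the lower half-plane. It is orthogonal to $p/E$, which belongs to the Hardy space of the upper half-plane.

The function $f_-$ is treated in the same way, with $E^*$ in place of $E$. All the estimates are uniform in $p$, and (3.2) follows. $\square$

For example, translate a fixed $f\in L_2(\mathbb R)$ by $sL_N$. In the limit, the first $N$ basis functions capture all of it if $|s|<1$ and none of it if $|s|>1$.

## 4 The speed of convergence

### 4.1 Temperate seeds

Every $\hat\varphi_n$ carries the factor $g$, so a quantitative remainder in (1.3) calls for some regularity of $g$.

**Definition 7.** The seed is *temperate* if $g$ is smooth and zero-free on $\mathbb R$ and each $g^{(l)}/g$ grows at most polynomially. It has *order* $\beta>0$ if, in addition, $|g^{(l)}/g|\le C_l\langle\xi\rangle^{l\beta}$ for all $l$.

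The main step is to determine $\kappa$ on a range of frequencies that grows with $N$.

**Lemma 8.** *Suppose that $g$ is smooth and zero-free, with $|g'/g|\le C\langle\xi\rangle^\beta$ for some $\beta>0$. Let $0<\gamma<1/\beta$, $R=L^\gamma$ and $0<\varepsilon\le\frac12$. For all large $N$,*

$$L^{-C}\mathrm e^{(1-\varepsilon)L|y|}\le|g(\xi)|\,\kappa(z)\le L^C\mathrm e^{(1+\varepsilon)L|y|},\qquad|\xi|,|y|\le2R.\tag{4.1}$$

*Proof.* The weight $w$ has finite moments and varies by a bounded factor on intervals of length $\langle\xi\rangle^{-\beta}$. It is therefore bounded. Set

$$Q=\log\frac{\sup|g|}{|g|},\qquad\text{so that}\qquad0\le Q\le C\langle\xi\rangle^{\beta+1}.$$

Choose $\gamma<\gamma'<1/\beta$ and let $T=L^{\gamma'}$ and $\Lambda=T^\beta$. Then $\Lambda\log L=o(L)$. With $X=|E|^2w$ as before,

$$\log^+|E|\le Q+C+\tfrac12\log(1+X).\tag{4.2}$$

Hence $\nu([-T,T])=O(\Lambda)$, and (2.7) gives $U_T(z)=(1+o(1))Ly$ uniformly for $|z|=O(R)$.

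We also need an elementary estimate. If $|q(t)-q(\xi)|\le C\Lambda\min\{|t-\xi|,T\}$ for all $t$, then

$$\Big|\int q\,\Pi_z\,\mathrm dt-q(\xi)\Big|\le C\Lambda y\log(2+T/y)=o(Ly+1).\tag{4.3}$$

*The upper bound.* Use (4.2) in the part $|t|\le T$ of (2.6), and apply (4.3) to $Q\mathbf 1_{[-T,T]}$. By Jensen's inequality and (2.3),

$$\int\log(1+X)\,\Pi_z\,\mathrm dt\le\log\big(1+4\langle z\rangle^2/y\big).$$

Together with (2.2), this proves the upper bound for $y\ge1/L$. Monotonicity of $\kappa$ extends it to smaller $|y|$.

*The lower bound.* Let $q=Q\chi_{2R}$. This function is bounded by $C\Lambda R$ and has Lipschitz constant at most $C\Lambda$. Define the deficit

$$\Delta=\max\Big\{1,\ \sup_{\mathbb R}(q-\log\kappa)\Big\}\le C\Lambda R.$$

Substitute $\log\kappa\ge q-\Delta$ into (2.8). Using (4.3) and (2.2), and monotonicity when $|y|\le1/L$, we obtain

$$\log\kappa(z)\ge q(\xi)-\Delta+(1-\varepsilon)L|y|-C\log L,\qquad|\xi|,|y|\le5R.\tag{4.4}$$

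It remains to prove that $\Delta=O(\log L)$. We do so by feeding (4.4) back into Lemma 4.

Fix $|t|\le4R$ and set

$$h=\frac{8\Delta}{L}=o(R),\qquad\lambda=\frac{L^2}{128\Delta},\qquad F(z)=\chi(y/h)\,\mathrm e^{-\lambda(z-t)^2}.$$

The function $\bar\partial F$ is supported in $h\le|y|\le2h$. There $\lambda y^2\le2\Delta$ and $(1-\varepsilon)L|y|\ge4\Delta$. We claim that, in this region,

$$\frac{|\mathrm e^{-\lambda(z-t)^2}|}{\kappa(z)}\le L^C\exp\Big[-q(\xi)-\frac\lambda2(\xi-t)^2\Big].\tag{4.5}$$

For $|\xi-t|\le R$ this follows from (4.4). Otherwise it follows from $\kappa\ge1$, since $\lambda R^2\ge cL^2R/\Lambda$ is of larger order than $2\Delta+q=O(\Lambda R)$. On the real axis, $|gF|$ is also bounded by the right-hand side of (4.5).

The Lipschitz bound on $q$ gives, for large $N$,

$$-q(\xi)-\frac\lambda4(\xi-t)^2\le-q(t)+\frac{C\Lambda^2}{\lambda}\le-q(t)+\frac\Delta2.$$

Both $h$ and $\lambda$ lie between fixed powers of $L$. Integrating, we find that

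$$\|F\|_w+2\mathcal E(F)\le L^C\mathrm e^{-q(t)+\Delta/2}.$$

Since $F(t)=1$, (2.9) yields $q(t)-\log\kappa(t)\le\Delta/2+C\log L$. For $|t|>4R$ the left-hand side is nonpositive. Hence $\Delta=O(\log L)$. $\square$

**Theorem 9.** *Let $\Phi$ be a T-system with a temperate seed, and let $\varepsilon\in(0,1)$ and $M>0$. There exist $\gamma>0$ and $N_0$ such that (1.3) holds for all $N\ge N_0$ and all $f\in L_2(\mathbb R)$, with*

$$\eta_N=\operatorname{tail}(\hat f,L_N^\gamma)+L_N^{-M}\|f\|.$$

*If the seed has order $\beta$, then any $\gamma\in(0,1/\beta)$ may be taken.*

*Proof.* Let $R=L^\gamma$, let $S$ be the Fourier multiplier with symbol $\chi_R$, and set $m_\pm=\chi_Rg^{\pm1}$. We shall use (4.1) together with

$$|\bar\partial\tilde m_\pm(z)|\le C_j|y|^jL^{(1-\delta)(j+1)}|g(\xi)|^{\pm1},\tag{4.6}$$

where $\delta>0$ is fixed and $j$ is large. For a seed of order $\beta$, (4.6) follows from (2.10) with $\delta=1-\beta\gamma$. For a general temperate seed, first fix an exponent for which (4.1) holds. Then take $\delta=\frac12$, choose $j$, and decrease $\gamma$ until (4.6) is true.

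Let $f_{\rm in}$ be as in the proof of Theorem 6. It satisfies $|\hat f_{\rm in}(z)|\le L^{1/2}\mathrm e^{sL|y|}\|f\|$ for some $s<1$. The lower bound in (4.1) and (4.6) give

$$\mathcal E(\hat f_{\rm in}\tilde m_-)\le C_jL^{C+(1-\delta)(j+1)}\|f\|\int_0^1y^{j-1}\mathrm e^{-cLy}\,\mathrm dy\le C_jL^{C+1-\delta j}\|f\|,$$

where $C$ is independent of $j$. By Lemma 4, for large $j$ and $N$,

$$\operatorname{dist}_{H^1}(Sf_{\rm in},\mathcal K_N)\le L^{-M}\|f\|.\tag{4.7}$$

The upper bound in (1.3) follows from the decomposition $f=(f-Sf)+S(f-f_{\rm in})+Sf_{\rm in}$.

Next let $v\in\mathcal K_N$, with $\hat v=gp$. Then $Sv(x)=(2\pi)^{-1/2}\int\mathrm e^{\mathrm ix\xi}p\,m_+\,\mathrm d\xi$. For $x\ge(1+\varepsilon)L$, Green's formula and the upper bound in (4.1) give

$$|Sv(x)|\le C\|v\|\iint_{y>0}\mathrm e^{-xy}\kappa\,|\bar\partial\tilde m_+|\,\mathrm d\xi\,\mathrm dy\le\frac{C_jL^{C+(1-\delta)(j+1)}\|v\|}{[x-(1+\varepsilon/2)L]^{j+1}}.$$

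Negative $x$ is treated in the lower half-plane. Thus $\operatorname{tail}(Sv,(1+\varepsilon)L)\le L^{-M}\|v\|$ for large $j$ and $N$. The lower bound in (1.3) follows by taking tails in

$$f=(f-Sf)+S(f-P_Nf)+SP_Nf.\qquad\square$$

Suppose that all derivatives of $f$ lie in $L_2$ and that $\operatorname{tail}(f,X)$ is regularly varying, for instance asymptotic to a multiple of a power of $X$. For every T-system with a temperate seed, Theorem 9 then gives

$$\|f-P_Nf\|\sim\operatorname{tail}(f,L_N).\tag{4.8}$$

For later use, note that the decomposition following (4.7) also gives, for some $r$ depending on $M$,

$$\operatorname{dist}_{H^1}(f,\mathcal K_N)\le C\|f\|_{H^1(\{|x|>(1-\varepsilon)L\})}+CL^{-M}\|f\|_{H^r}.\tag{4.9}$$

### 4.2 When is a T-system spectrally accurate?

Fourier series identify smooth periodic functions with rapidly decaying sequences. On the line, the natural counterpart of this property involves the Schwartz space $\mathcal S$.

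**Theorem 10.** *For a T-system the following are equivalent.*

1. *A function $f\in L_2(\mathbb R)$ belongs to $\mathcal S$ if and only if $\langle f,\varphi_n\rangle=O(n^{-M})$ for every $M$.*
2. *The seed is temperate, $b_n+|c_n|$ grows at most polynomially, and $L_N\ge N^\delta$ for some $\delta>0$ and all large $N$.*

*Proof.* Assume (2). By Theorem 9, Schwartz functions have rapidly decaying coefficients. For the converse it suffices to show that each Schwartz seminorm of $\hat\varphi_n=\mathrm i^np_ng$ grows polynomially in $n$.

Let $p\in\mathbb P_n$. The recurrence relation gives $\|\xi p\|_w\le Cn^C\|p\|_w$. Partition $\mathbb R$ into intervals $I$, of length comparable to a negative power of $\langle\xi\rangle$, on which $w$ varies by a bounded factor. Summing Markov's inequality $\|p'\|_{L_2(I)}\le Cn^2|I|^{-1}\|p\|_{L_2(I)}$ over them, we obtain

$$\|p'\|_w\le Cn^2\|\langle\xi\rangle^Cp\|_w\le Cn^C\|p\|_w.$$

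Since the seed is temperate, Leibniz's rule gives the required bounds.

Now assume (1). By the closed graph and open mapping theorems, the coefficient map is an isomorphism of $\mathcal S$ onto the Fréchet space of rapidly decaying sequences. Each Schwartz seminorm of $\varphi_n$ therefore grows polynomially. So do $b_n$ and $c_n$, because $\|\varphi_n'\|^2=b_{n-1}^2+c_n^2+b_n^2$. There is also a continuous seminorm $|\cdot|_*$ on $\mathcal S$ such that

$$\|f-P_Nf\|+\sup\big|\hat f-\widehat{P_Nf}\big|\le N^{-1}|f|_*.\tag{4.10}$$

Apply (4.10) to a normalised Gaussian centred at $x=2L_N$. Theorem 6 shows that $\|f-P_Nf\|\to1$, while $|f|_*\le CL_N^C$. Hence $L_N\ge N^\delta$.

Finally, fix $t\in\mathbb R$ and apply (4.10) to $\hat f(\xi)=\mathrm e^{-(\xi-t)^2}$, with $N=\lceil2|f|_*\rceil\le C\langle t\rangle^C$. Then $|\widehat{P_Nf}(t)|\ge\frac12$ and $\|f\|<2$, so $|\hat\varphi_n(t)|\ge1/(4N)$ for some $n<N$. In particular, $g(t)\ne0$.

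Each derivative of $\hat\varphi_n$ is bounded by a power of $N$, so $\hat\varphi_n$ has no real zero within $cN^{-C}$ of $t$. The zeros of $p_n$ are real, hence none of them lies that close to $t$. It follows that each derivative of

$$\frac{g'}g=\frac{\hat\varphi_n'}{\hat\varphi_n}-\frac{p_n'}{p_n}$$

at $t$ is bounded by a power of $N$, and thus by a power of $\langle t\rangle$. The seed is temperate. $\square$

By (2.1), the condition on $L_N$ holds whenever $b_n=O(n^\alpha)$ for some $\alpha<1$.

### 4.3 Exponential decay

On a compact interval, geometric convergence is governed by Bernstein ellipses. For T-systems the ellipses become strips in the frequency plane, and $N$ is replaced by $L_N$.

**Theorem 11.** *Let $\Phi$ be a T-system, $f\in L_2(\mathbb R)$ and $a>0$.*

1. *If $\|f-P_Nf\|=O(\mathrm e^{-aL_N})$, then $\hat f/g$ agrees almost everywhere with a function analytic in $|y|<a$.*
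2. *Suppose that $\hat f$ and $g$ are analytic in $|y|<a$ and that $g$ has no zeros there. Suppose also that, for some $\beta\in(0,1)$, the bounds $|g'/g|\le C\langle\xi\rangle^\beta$ and $|\hat f|\le C\mathrm e^{-c|\xi|}$ hold in each narrower strip. Then $\|f-P_Nf\|=O(\mathrm e^{-a'L_N})$ for every $a'<a$.*

*Proof.* (1) Let $N_j$ be the first index with $L_{N_j}\ge j$. By Lemma 5, $L_{N_j}\sim j$. Cauchy–Schwarz and Lemma 3 give, locally uniformly,

$$\Big|\sum_{N_j\le n<N_{j+1}}\langle f,\varphi_n\rangle\,\mathrm i^np_n(z)\Big|\le C\mathrm e^{-aj}\kappa_{N_{j+1}}(z)=\mathrm e^{-(a-|y|+o(1))j}.$$

The sum of these blocks is analytic in the strip, and it converges to $\hat f/g$ in the norm $\|\cdot\|_w$.

(2) Choose $1<\gamma<1/\beta$ and $\max\{a',0\}<a''<a$, and let $R=L^\gamma$. Take $\rho\in C_c^\infty(-a,a)$ equal to one on $[-a'',a'']$, and set

$$F(z)=\frac{\hat f(z)}{g(z)}\,\rho(y)\,\big[\chi_R(\xi)+\mathrm iy\chi_R'(\xi)\big].$$

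On the support of $F$ we have $|g(z)|\ge|g(\xi)|\mathrm e^{-CR^\beta}=|g(\xi)|\mathrm e^{-o(L)}$. The derivative $\bar\partial F$ has two terms. One is supported in $|y|\ge a''$, while the other contains a factor $y$ and is supported in $|\xi|\ge R$. By Lemma 8,

$$\mathcal E(F)\le\mathrm e^{o(L)}\big(\mathrm e^{-(1-\varepsilon)a''L}+\mathrm e^{-cR}\big).$$

Moreover, $\|\hat f-gF\|\le C\mathrm e^{-cR}$ and $R/L\to\infty$. Taking $\varepsilon$ small and applying Lemma 4 completes the proof. $\square$

### 4.4 Examples

#### Example 1: Hermite functions

The Gaussian seed has order one, and $L_N\sim\sqrt{2N}$ by the classical asymptotics of Hermite polynomials off the real axis (Szegő 1975, Chapter 8). The bound (2.1) is asymptotically an equality here. For $f(x)=1/(1+x^2)$, (4.8) gives

$$\|f-P_Nf\|\sim\sqrt{2/3}\,(2N)^{-3/4}.$$

#### Example 2: Mapped Legendre polynomials

The seed $2^{-1/2}\operatorname{sech}x$ is temperate and generates one of the tanh–Jacobi systems of Iserles & Webb (2021), with

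$$c_n=0,\qquad b_n=\frac{(n+1)^2}{\sqrt{(2n+1)(2n+3)}}.$$

The recurrence is solved by $p_n(\mathrm i)=\mathrm i^n\sqrt{2n+1}$, so $L_N=\log N$ exactly. The error for $1/(1+x^2)$ is now asymptotic to $\sqrt{2/3}\,(\log N)^{-3/2}$.

#### Example 3: An oscillating weight

Let $g$ be proportional to $\exp[-\xi^2(2+\sin\xi)]$. The system is complete because $w$ decays exponentially, and its seed has order two. The weight lies between two Gaussians, so the extremal property in Definition 1 gives $L_N\asymp\sqrt N$. By Theorem 9, every Schwartz function is approximated faster than any power of $N$, although this weight is far from monotone.

#### Example 4: Solitons

Let $\Phi$ be any T-system and $f_a(x)=\operatorname{sech}ax$, so that $\hat f_a$ is a multiple of $1/\cosh(\pi\xi/2a)$. Suppose that $\|f_a-P_Nf_a\|=O(\mathrm e^{-a'L_N})$ for some $a'>a$. By Theorem 11, $1/g$ extends analytically to $|y|<a'$ and vanishes at $\mathrm ia$. This can happen for only countably many $a$. For all other $a>0$,

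$$\limsup_{N\to\infty}\frac{\log\|f_a-P_Nf_a\|}{L_N}\ge-a.$$

Since $L_N=o(N)$, convergence is not geometric. The bound is attained: by Theorem 11, equality holds when $g$ is proportional to $\exp[-(r^2+\xi^2)^{\alpha/2}]$ with $1\le\alpha<2$ and $a<r$.

## 5 The linear Schrödinger equation

### 5.1 For how long is the Galerkin solution accurate?

Let $H=-\partial_x^2+V$ and $u(t)=\mathrm e^{-\mathrm itH}u_0$. The Galerkin solution $u_N(t)\in\mathcal K_N$ is defined by $u_N(0)=P_Nu_0$ and

$$\mathrm i\langle\dot u_N,v\rangle=\langle u_N',v'\rangle+\langle Vu_N,v\rangle,\qquad v\in\mathcal K_N.$$

A free wave of energy $k^2$ travels at speed $2|k|$. It has therefore left the box by time $\tau L_N$ precisely when $k^2>1/(4\tau^2)$.

**Theorem 12.** *Suppose either that $V=0$ and $\Phi$ is any T-system, or that $V$ is a real Schwartz function and the seed is temperate. For every $u_0\in L_2(\mathbb R)$ and $\tau>0$,*

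$$\lim_{N\to\infty}\|u_N(\tau L_N)-u(\tau L_N)\|=\sqrt2\,\big\|\mathbf 1_{(1/(4\tau^2),\infty)}(H)\,u_0\big\|.$$

*Proof.* Both flows are linear and conserve the norm. It is therefore enough to consider dense sets of *slow* and *fast* data, with energies below and above $1/(4\tau^2)$ respectively.

We use the following standard facts about real Schwartz potentials (Deift & Trubowitz 1979). There are finitely many eigenvalues, all negative, with Schwartz eigenfunctions. The remaining spectrum is absolutely continuous. In its spectral subspace the wave packets

$$\int\psi(x,k)\,m(k)\,\mathrm dk,\qquad m\in C_c^\infty(\mathbb R\setminus\{0\}),\qquad H\psi=k^2\psi,$$

are dense, and their norm is proportional to $\|m\|$. On each half-line $\psi=a_1\mathrm e^{\mathrm ikx}+a_2\mathrm e^{-\mathrm ikx}$, where $a_1$, $a_2$ and all their derivatives in $x$ and $k$ are bounded, locally uniformly in $k\ne0$. The Sobolev norms of these packets remain bounded under the flow, because $\|H^ru\|$ is conserved.

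*Slow data.* Let $\mathcal R_N$ be the $H^1$-orthogonal projector onto $\mathcal K_N$, and set $\rho=u-\mathcal R_Nu$ and $e=u_N-\mathcal R_Nu$. For $v\in\mathcal K_N$,

$$\mathrm i\langle\dot e,v\rangle-\langle e',v'\rangle-\langle Ve,v\rangle=\langle\mathrm i\dot\rho+(1-V)\rho,v\rangle.$$

Taking $v=e$ and imaginary parts, we deduce that

$$\|u_N(t)-u(t)\|\le C(1+t)\sup_{[0,t]}\big[\operatorname{dist}_{H^1}(u,\mathcal K_N)+\operatorname{dist}_{H^1}(\dot u,\mathcal K_N)\big].\tag{5.1}$$

It suffices to show that both distances are $O(L^{-2})$ for $t\le\tau L$.

If $V=0$, take $\hat u_0=gm$, with $m$ smooth and compactly supported in $2\tau|\xi|<1$. Such functions are dense among slow data. Since $|\mathrm e^{-\mathrm itz^2}|=\mathrm e^{2t\xi y}$, the required bounds follow from (2.11) and Lemma 4.

In the temperate case, take a combination of eigenfunctions and a wave packet with $m$ supported in $2\tau|k|<1$. For small $\varepsilon$, the phases $\pm kx-tk^2$ have $k$-derivatives of size at least $c|x|$ when $|x|>(1-\varepsilon)L$ and $t\le\tau L$. Integration by parts shows that $u$, $\dot u$ and their $x$-derivatives are $O(|x|^{-M})$ there, for every $M$. The required bounds follow from (4.9).

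*Fast data.* Take a wave packet with $m$ supported in $2\tau|k|>1$. For small $\varepsilon$, integration by parts shows that $u(\tau L)$ has norm $o(1)$ on $|x|<(1+\varepsilon)L$. The lower bound in (1.3) then gives $\|P_Nu(\tau L)\|\to0$. Here we use Theorem 6 with $G=|\hat u_0|$ if $V=0$, and Theorem 9 otherwise. The exact and numerical solutions are thus asymptotically orthogonal, and the squared error tends to $2\|u_0\|^2$. $\square$

### 5.2 The walls

The Galerkin solution conserves its norm, so the waves that reach $\pm L_N$ must go somewhere. Let

$$\operatorname{fold}(s)=\frac2\pi\arcsin\Big(\sin\frac{\pi s}2\Big).$$

A particle that leaves the origin with velocity $2\xi$ and bounces between walls at $\pm1$ is at $\operatorname{fold}(2\tau\xi)$ at time $\tau$.

**Theorem 13.** *Let $V=0$, let $\Phi$ be any T-system and let $u_0\in L_2(\mathbb R)$. For every bounded continuous function $\phi$,*

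$$\int\phi(x/L_N)\,|u_N(x,\tau L_N)|^2\,\mathrm dx\;\longrightarrow\;\int\phi\big(\operatorname{fold}(2\tau\xi)\big)\,|\hat u_0(\xi)|^2\,\mathrm d\xi,$$

*as functions of $\tau$ in $L_1\big((0,\infty),\mathrm e^{-\tau}\mathrm d\tau\big)$.*

*Proof.* We use the method of images, with the phase $\theta$ marking the positions of the walls. By density we may assume that $\hat u_0=gp_*$ for a fixed polynomial $p_*$, and that $\|u_0\|=1$.

In this proof $E$ and $\theta$ carry the index $N+1$. As $L_{N+1}\sim L_N$, Lemma 5 and (2.12) remain valid with $L=L_N$. Set

$$\Theta=E^*/E,\qquad\vartheta(\xi)=\theta(\xi)-\theta(-\xi),\qquad\mathcal M[F]=\int_0^\infty\mathrm e^{-\tau}F(\tau L)\,\mathrm d\tau.$$

On the real axis $\Theta=\mathrm e^{2\mathrm i\theta}$. Since $\vartheta'/(2L)\to1$ in $L_{1,\rm loc}$, the functions $\mathrm e^{\mathrm in\vartheta}$ with $n\ne0$ tend to zero weakly-$*$ in $L_\infty$.

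*Step 1: the averaged solution.* Write $\hat u_N(t)=gp(t)$ and $h(t)=p(t)/E$, so that $\|h(t)\|=1$. The Galerkin conditions say that $\mathrm i\dot p-\xi^2p$ lies in the span of $p_N$ and $p_{N+1}$, which is the span of $E$ and $E^*$. For $\operatorname{Im}\lambda>0$ we therefore have the polynomial identity

$$\mathrm i(\xi^2-\lambda)\int_0^\infty\mathrm e^{\mathrm i\lambda t}p(t,\xi)\,\mathrm dt=p_*(\xi)+\alpha_1(\lambda)E(\xi)+\alpha_2(\lambda)E^*(\xi).\tag{5.2}$$

Putting $\lambda=\xi^2+\mathrm i/L$ gives

$$W:=\mathcal M\big[\mathrm e^{\mathrm it\xi^2}h(t)\big]=h(0)+\alpha_1+\alpha_2\Theta,\qquad\|W\|\le1,\tag{5.3}$$

where $\alpha_1$ and $\alpha_2$ are now even functions of $\xi$.

The right-hand side of (5.2) vanishes at $\pm k$, where $k=\sqrt\lambda$ lies in the upper half-plane. Solving these two equations, and using $|\Theta|<1$ in that half-plane, we obtain

$$|\alpha_2|\le\frac{|p_*(k)/E(k)|+|p_*(-k)/E(-\bar k)|}{1-|\Theta(k)|}.$$

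Fix a set $\Sigma=\{R^{-1}\le|\xi|\le R\}$, on which $k=|\xi|+\mathrm i/(2|\xi|L)+O(L^{-2})$. The numerator is bounded in $L_2(\Sigma)$ by the nontangential maximal theorem, since $1/E$ has norm one in the Hardy space. The Poisson formula for $\Theta$ and (2.12) show that $|\Theta(k)|\to\mathrm e^{-1/|\xi|}$ in measure on $\Sigma$. Hence there are symmetric sets $\Sigma_N\subset\Sigma$ such that

$$|\Sigma\setminus\Sigma_N|\to0,\qquad\|\alpha_2\|_{L_2(\Sigma_N)}\le C.\tag{5.4}$$

*Step 2: the images.* Given $\delta>0$, choose $\Sigma$ and a bounded function $m$ supported in it, with $\|m\|=1$ and $\big\|m-p_*|g|\big\|<\delta$. Let $0\le\rho\le1$ be an even function in $C_c^\infty$, equal to one near the origin. For a large integer $J$ set $\rho_j=\rho(j/J)$ and

$$A(\xi)=\Big[\mathrm e^{\mathrm i\theta(\xi)}m(\xi)-\mathrm e^{\mathrm i\theta(-\xi)}m(-\xi)\Big]\sum_{j\in\mathbb Z}\rho_j\mathrm e^{2\mathrm ij\vartheta(\xi)}.$$

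This function is odd and bounded independently of $N$. We pair it with $W-h(0)$, using (5.3).

The set $\Sigma\setminus\Sigma_N$ contributes $o(1)$. On $\Sigma_N$ the term with $\alpha_1$ vanishes by parity. After symmetrisation, (5.4) bounds the term with $\alpha_2$ by

$$C\big\|(\mathrm e^{2\mathrm i\vartheta}-1)A\big\|\le C\Big\|\sum_j(\rho_{j-1}-\rho_j)\mathrm e^{2\mathrm ij\vartheta}\Big\|_{L_2(\Sigma)}\le CJ^{-1/2}+o(1),$$

where $C$ is independent of $J$. Next,

$$\mathrm e^{-\mathrm i\theta}A=\sum_j\rho_j\Big[\mathrm e^{2\mathrm ij\vartheta}m(\xi)-\mathrm e^{\mathrm i(2j-1)\vartheta}m(-\xi)\Big].\tag{5.5}$$

The functions $\mathrm e^{-\mathrm i\theta}h(0)=p_*/|E|$ are bounded in $L_2$ and converge in measure on $\Sigma$ to $p_*|g|$, so they converge in $L_1(\Sigma)$. Only the non-oscillating term of (5.5) survives, and $\langle h(0),A\rangle\to\langle p_*|g|,m\rangle$.

Define $U(t)$ by $\hat U(t)=\omega\,\mathrm e^{-\mathrm it\xi^2}\mathrm e^{-\mathrm i\theta}A$. By (2.12), $\langle u_N,U\rangle=\langle\mathrm e^{\mathrm it\xi^2}h,A\rangle+o(1)$ uniformly in $t$. Altogether,

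$$\mathcal M\big[\operatorname{Re}\langle u_N,U\rangle\big]\ge1-\delta-CJ^{-1/2}-o(1).\tag{5.6}$$

*Step 3: the location of the images.* Fix $\tau>0$ and let $t=\tau L$. The characteristic function of $x/L$ with respect to $|U|^2\mathrm dx$ is

$$\int\mathrm e^{-\mathrm ivx/L}|U|^2\,\mathrm dx=\int\hat U(\xi+v/L)\overline{\hat U(\xi)}\,\mathrm d\xi.$$

Insert (5.5) and use (2.12). The cross terms tend to zero, and the limit is

$$\sum_j\rho_j^2\int\Big[\mathrm e^{-\mathrm iv(2\tau\xi-4j)}+\mathrm e^{-\mathrm iv(2-2\tau\xi-4j)}\Big]|m(\xi)|^2\,\mathrm d\xi.$$

By Lévy's continuity theorem, the distribution of $x/L$ converges weakly to the corresponding measure, which has no atoms. For almost every $\xi$, exactly one of the points $2\tau\xi-4j$ and $2-2\tau\xi-4j$, $j\in\mathbb Z$, lies in $[-1,1]$. That point is $\operatorname{fold}(2\tau\xi)$.

Let $U_0=\mathbf 1_{[-L,L]}U$. Then $\limsup\|U_0\|\le1$. Once $J$ is large in terms of $\tau$ and $\Sigma$, the distribution of $x/L$ under $|U_0|^2\mathrm dx$ tends to that of $\operatorname{fold}(2\tau\xi)$ under $|m|^2\mathrm d\xi$.

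Finally, $\hat U$ is dominated by a fixed $L_2$ function, so (3.1) gives $\|P_NU-U_0\|\to0$. Since $\langle u_N,U\rangle=\langle u_N,P_NU\rangle$, (5.6) and dominated convergence yield

$$\limsup_{N\to\infty}\mathcal M\big[\|u_N-U_0\|^2\big]\le2\delta+CJ^{-1/2}.$$

Letting first $J\to\infty$ and then $\delta\to0$ proves the theorem. $\square$

## 6 Conclusion

A spectral method based on a T-system chooses a computational box implicitly, and the size of that box can be read off the differentiation matrix before any computation begins. For every T-system, the length $L_N$ determines which translates of a function are resolved, when the Galerkin solution of the free Schrödinger equation fails, and where it is reflected. For temperate seeds it also determines the asymptotic error of smooth functions with algebraic tails, including the constant.

Some questions remain. For functions of limited smoothness, the frequency tail in Theorem 9 may dominate, and we then obtain an upper bound but no exact asymptotics. Reducible bases, such as the Malmquist–Takenaka system, are not covered, since their irreducible parts are incomplete and Lemma 3 uses $w>0$ on the whole line. We have also not treated nonlinear equations, for which (4.9) would have to be combined with a long-time stability estimate in place of (5.1).
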